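# Tapered iterate averaging for solving saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Kroer and Goldfarb proved that averaging the iterates of the primal-dual algorithm with weights $t^q$ gives a saddle-point residual of at most $(q+1)\Omega/T$. We keep the algorithm unchanged and use weights that taper off at both ends. Under the same assumptions, the constant $q+1$ becomes arbitrarily close to $1$. With a compact domain, smooth distance-generating functions and a strict stepsize condition, the residual is $o(1/T)$ on every instance. It is $O(T^{-p/(p-1)})$ when the residual has growth of order $p>1$. To our knowledge, this rate previously required restarts; our weights use no information about the instance. If the saddle point is unique and $p>2$, the exponent rises to $1+\frac1{2p}+\frac1{2(p-2)}$, which exceeds the published restart exponent. We prove that no convex combination of the iterates can improve either exponent, even if it is chosen in hindsight.

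## 1 Introduction

This paper concerns the convex-concave problem
$$\min_{x\in\mathbb X}\max_{y\in\mathbb Y}\ \mathcal L(x,y)=\langle Kx,y\rangle+f(x)+g(x)-h^*(y).\tag{1}$$
The quality of $z=(x,y)$ is measured by its *saddle-point residual* (SPR)
$$G(z)=\sup_{y'}\mathcal L(x,y')-\inf_{x'}\mathcal L(x',y).$$
For the primal-dual algorithm (PDA) of Chambolle and Pock [5], the uniform average of $T$ iterates has SPR at most $\Omega/T$, where $\Omega$ is a Bregman diameter of the domain. Gao, Kroer and Goldfarb [10, Theorem 1] obtained $(q+1)\Omega/T$ for the increasing weights $t^q$. They found these averages far more accurate in practice and noted that the speedup lacked an explanation.

The order $1/T$ cannot be improved uniformly over all instances [17], so faster rates must reflect the geometry of the instance. Let $Z=\operatorname{dom}g\times\operatorname{dom}h^*$, and let $Z^*$ be the set of saddle points. We say that (1) has *growth of order* $p\ge1$ if, for some $\mu>0$,
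$$G(z)\ge\mu\operatorname{dist}(z,Z^*)^p\qquad\text{for all }z\in Z.\tag{2}$$
Every semialgebraic problem with compact domain has this property for some $p$.

The best rate we know of under (2) with $p>1$ is $T^{-p/(p-1)}$, up to logarithms. It is obtained by restarting a smoothing method [19] or PDA [1] with updated parameters. These methods need growth only of the primal objective, but they either know its constants or search for them. Linear convergence is known for polyhedral problems and under metric subregularity [2, 9, 11, 14]. Recent work relates subregularity to primal and dual error bounds [7, 13]. For unmodified PDA under (2), the standard Fejér argument (cf. [3]) gives only $T^{-p/(2(p-1))}$ for the best iterate. An $o(1/T)$ rate is known for a different algorithm that uses momentum [4].

**Summary of contributions.** We introduce *tapered averages*, whose weights depend only on $T$ and a parameter $\eta\in(0,1)$. They have the worst-case guarantee $\Omega/((1-\eta)T)$ and adapt to every order of growth. The table lists the exponents $\nu$ in the rate $O(T^{-\nu})$.

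| Output | Growth of order $p>1$ | Order $p>2$, unique saddle point |
|---|---|---|
| Weights $t^q$, bound of [10] | $1$ | $1$ |
| Restarts, bounds of [1, 19] | $1+\frac1{p-1}$ | $1+\frac1{p-1}$ |
| Weights $t^q$, $q$ large (Proposition 1) | $1+\frac1{2(p-1)}$ | $1+\frac1{2(p-2)}$, tight |
| **Tapered (Theorems 1 and 2)** | $1+\frac1{p-1}$ | $1+\frac1{2p}+\frac1{2(p-2)}$ |
| **Limit for any average (Theorem 3)** | $1+\frac1{p-1}$ | $1+\frac1{2p}+\frac1{2(p-2)}$ |

For a unique saddle point and $p\le2$, tapered averages converge faster than every power of $T$. For a unique saddle point and $p>2$, our analysis also raises the exponent of restarted PDA to $1+\frac1{p-2}$.

Tapering is not a new idea. Smooth windows accelerate ergodic averages of quasiperiodic orbits [6], and building a window by convolving boxes is classical [12, §1.3]. The analysis in [6] uses Fourier series and smooth dynamics. Ours handles nonsmooth dynamics by showing that each convolution can play the role of one restart.

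**Organization.** Section 2 proves the main theorem. Section 3 treats unique saddle points, increasing weights and lower bounds. Section 4 covers Mirror Prox. Deferred proofs are in the Appendix.

## 2 The primal-dual algorithm

**Problem setup and notation.** We use the setting of [5, 10]. The spaces $\mathbb X,\mathbb Y$ are finite-dimensional, and $|\cdot|$ is the Euclidean norm. The functions $g,h^*$ are proper, convex and lower semicontinuous (l.s.c.). The function $f$ is convex with $L_f$-Lipschitz gradient with respect to $\|\cdot\|_{\mathbb X}$. The distance-generating functions (DGFs) $\psi_{\mathbb X},\psi_{\mathbb Y}$ are differentiable and $1$-strongly convex with respect to $\|\cdot\|_{\mathbb X},\|\cdot\|_{\mathbb Y}$. Their Bregman divergences are $D_{\mathbb X},D_{\mathbb Y}$.

> **Algorithm 1 (PDA).** Given $z^0\in Z$ and $\tau,\sigma>0$, compute for $t\ge0$
> $$x^{t+1}=\arg\min_x\ \langle\nabla f(x^t)+K^*y^t,x\rangle+g(x)+\tfrac1\tau D_{\mathbb X}(x,x^t),$$
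> $$y^{t+1}=\arg\min_y\ h^*(y)-\langle K(2x^{t+1}-x^t),y\rangle+\tfrac1\sigma D_{\mathbb Y}(y,y^t).$$

For $z,z'\in Z$, put $\Delta(z,z')=\mathcal L(x,y')-\mathcal L(x',y)$. This function is antisymmetric, and it is convex and l.s.c. in $z$. Also $G(z)=\sup_{z'\in Z}\Delta(z,z')$.

Let $\Phi(z)=\frac1\tau\psi_{\mathbb X}(x)+\frac1\sigma\psi_{\mathbb Y}(y)-\langle Kx,y\rangle$. Its Bregman divergence is
$$A(z,z')=\tfrac1\tau D_{\mathbb X}(x,x')+\tfrac1\sigma D_{\mathbb Y}(y,y')-\langle K(x-x'),y-y'\rangle,$$
and $\Omega=\sup_{Z\times Z}A$. We assume that, for some $\gamma\ge0$,
$$A(z,z')-L_fD_{\mathbb X}(x,x')\ge\gamma|z-z'|^2\qquad(z,z'\in Z).\tag{3}$$
The stepsize condition of [10] is the case $\gamma=0$. One can take $\gamma>0$ whenever $(\frac1\tau-L_f)\frac1\sigma>\|K\|^2$. Our upper bounds use only the following property of PDA.

**Lemma 1** ([5, proof of Theorem 1]). *For all $z\in Z$ and $t\ge0$,*
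$$\Delta(z^{t+1},z)\le A(z,z^t)-A(z,z^{t+1})-\gamma|z^{t+1}-z^t|^2.\tag{4}$$

In [5], the last subtracted term is $A(z^{t+1},z^t)-\frac{L_f}2\|x^{t+1}-x^t\|_{\mathbb X}^2$, which (3) bounds from below.

We call the setup *regular* if $Z$ is compact, $\gamma>0$, and $\Phi$ is $C^3$ near $Z$. This includes the Euclidean setup for the matrix and extensive-form games in [10]. In a regular setup, $Z^*\neq\emptyset$ by Sion's theorem [18]. Let $D\ge\operatorname{diam}Z$, and let $\Lambda$ bound both the norm and the Lipschitz constant of $\nabla^2\Phi$ on $Z$. Then, on $Z$,
$$\gamma|z-z'|^2\le A(z,z')\le\Lambda|z-z'|^2,\qquad|\nabla\Phi(z)-\nabla\Phi(z')-\nabla^2\Phi(z')(z-z')|\le\Lambda|z-z'|^2.\tag{5}$$
Since $A(\cdot,z')-A(\cdot,z'')$ is affine, for any $o\in Z$ we also have
$$A(z,z')-A(z,z'')=A(o,z')-A(o,z'')+\langle\nabla\Phi(z'')-\nabla\Phi(z'),z-o\rangle.\tag{6}$$
The letters $C,c$ denote positive constants that do not depend on $T$ or on any iteration index.

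**Tapered averages.** For a random index $I$ with finite support, write $z[I]=\mathbb E\,z^I$. This is a deterministic convex combination of iterates.

Fix $\eta\in(0,1)$ and let $T\ge2/\eta$. Let $N=2^m$ be the largest power of two not exceeding $\eta T/2$. Take independent variables $U_j$ uniform on $\{1,\dots,2^j\}$ and $U$ uniform on $\{1,\dots,T-2N\}$. Put $S_0=0$ and $S_j=U_0+\dots+U_{j-1}$. The *tapered average* is
$$\bar z^T=z[N+S_m+U].\tag{7}$$
Since $S_m<N$, it involves only iterates with $\eta T/4<t\le T$. For $T<2/\eta$, let $\bar z^T$ be the uniform average.

**Theorem 1.** *Let $z^t$ be generated by PDA under (3).*

*(a) For all $T\ge1$, $\ G(\bar z^T)\le\dfrac{\Omega}{(1-\eta)T}$.*

*(b) If the setup is regular, then $G(\bar z^T)=o(1/T)$.*

*(c) If the setup is regular and (2) holds, then $G(\bar z^T)\le CT^{-p/(p-1)}$ when $p>1$, and $G(\bar z^T)\le Ce^{-cT}$ when $p=1$.*

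For any $q>0$, choosing $\eta<q/(q+1)$ makes (a) stronger than [10, Theorem 1], under the same hypotheses.

The proof of (b) and (c) uses three lemmas, all for a regular setup. The first is a standard Fejér argument. It relies on the following fact about nonnegative sequences: for $\kappa>0$,
$$a_t-a_{t+1}\ge c\,a_{t+1}^{1+\kappa}\ \text{ for all }t\quad\Longrightarrow\quad a_t\le Ct^{-1/\kappa}.\tag{8}$$
Indeed, while the terms are positive, $a_{t+1}^{-\kappa}-a_t^{-\kappa}$ is at least $\kappa c2^{-1-\kappa}$ if $a_{t+1}\ge a_t/2$, and at least $(2^\kappa-1)a_0^{-\kappa}$ otherwise.

**Lemma 2.** *For each $z^*\in Z^*$, the sequence $A(z^*,z^t)$ is nonincreasing. The iterates converge to some $z^\infty\in Z^*$, so $V_t:=A(z^\infty,z^t)$ decreases to $0$. Under (2), $V_t\le Ct^{-1/(p-1)}$ if $p>1$, and $V_t\le Ce^{-ct}$ if $p=1$.*

*Proof.* Since $\Delta(z^{t+1},z^*)\ge0$, inequality (4) gives
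$$A(z^*,z^t)-A(z^*,z^{t+1})\ge\gamma|z^{t+1}-z^t|^2.$$
Hence the steps tend to zero. By (4) and (6) with $o=z^{t+1}$,
$$G(z^{t+1})\le2\Lambda D|z^{t+1}-z^t|.$$
As $G$ is l.s.c., any cluster point $z^\infty$ lies in $Z^*$. The monotone sequence $A(z^\infty,z^t)$ then tends to $0$, so $z^t\to z^\infty$.

Let $R_t=\min_{z^*\in Z^*}A(z^*,z^t)$. The two displays, together with (2) and (5), give $R_t-R_{t+1}\ge cR_{t+1}^p$. Thus $R_t$ has the claimed decay, by (8) if $p>1$. If $z^*$ attains $R_t$, then $A(z^*,z^\infty)\le R_t$ by monotonicity. So both $z^t$ and $z^\infty$ lie within $\sqrt{R_t/\gamma}$ of $z^*$, and $V_t\le4\Lambda R_t/\gamma$. ∎

Call $(\varepsilon,v)$ a *certificate* for $z\in Z$ if
$$\Delta(z,z')\le\varepsilon+\langle v,z'-z^\infty\rangle\qquad\text{for all }z'\in Z.$$
This is a form of the approximate saddle points in [15]. It implies $\varepsilon\ge0$ and $G(z)\le\varepsilon+D|v|$.

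The next lemma is the key step. The errors of individual iterates enter it only quadratically, through $V_N$. The first-order term involves only the errors of *averages*.

**Lemma 3.** *Let $N\ge0$, let $I\ge N$ be a random index, and let $J$ be independent of $I$ and uniform on $\{1,\dots,W\}$. Then $z[I+J]$ has a certificate with*
$$\varepsilon=\frac{V_N}W,\qquad|v|\le\frac\Lambda W\Big(|z[I]-z^\infty|+|z[I+W]-z^\infty|+\frac{2V_N}\gamma\Big).$$

*Proof.* Sum (4) over $t=I,\dots,I+W-1$ and take expectations. By convexity,
$$\Delta(z[I+J],z)\le\tfrac1W\,\mathbb E\big[A(z,z^I)-A(z,z^{I+W})\big].\tag{9}$$
By (6) with $o=z^\infty$, the right side is at most $V_N/W+\langle v,z-z^\infty\rangle$, where
$$v=\tfrac1W\,\mathbb E\big[\nabla\Phi(z^{I+W})-\nabla\Phi(z^I)\big].$$
Let $H=\nabla^2\Phi(z^\infty)$. For $t\ge N$, (5) gives
$$|\nabla\Phi(z^t)-\nabla\Phi(z^\infty)-H(z^t-z^\infty)|\le\Lambda V_N/\gamma.\tag{10}$$
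Taking expectations at $t=I$ and $t=I+W$ bounds $|v|$ as claimed. ∎

Growth controls the distance to $Z^*$, whereas Lemma 3 needs the distance to $z^\infty$. The two are comparable up to a quadratic error.

**Lemma 4.** *There is a constant $C$ such that, for all $N$ and all random indices $I\ge N$,*
$$|z[I]-z^\infty|\le C\big(\operatorname{dist}(z[I],Z^*)+V_N\big).$$

*Proof.* Let $E=\operatorname{span}(Z-Z)$. By (5), $\langle\nabla^2\Phi(z)u,u\rangle\ge2\gamma|u|^2$ for $u\in E$ and $z$ in the relative interior of $Z$. By continuity, $H$ is positive definite on $E$.

Let $\mathcal T\subseteq E$ be the closed cone generated by $Z^*-z^\infty$, and define
$$n(u)=\operatorname{dist}(u,\mathcal T)+\max_{z^*\in Z^*}\langle Hu,z^*-z^\infty\rangle\qquad(u\in E).$$
Both terms are nonnegative, continuous and positively homogeneous. If $n(u)=0$, then $u\in\mathcal T$ and $\langle Hu,\cdot\rangle\le0$ on $\mathcal T$, which forces $u=0$. By compactness of the unit sphere, $|u|\le Cn(u)$ on $E$.

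Now take $u=z[I]-z^\infty$. The first term of $n(u)$ is at most $\operatorname{dist}(z[I],Z^*)$. For the second, combine $A(z^*,z^t)\ge A(z^*,z^\infty)$ with (6) to get
$$\langle\nabla\Phi(z^t)-\nabla\Phi(z^\infty),z^*-z^\infty\rangle\le V_t.$$
Applying (10) and averaging over $t=I$ yields $\langle Hu,z^*-z^\infty\rangle\le(1+\Lambda D/\gamma)V_N$. ∎

*Proof of Theorem 1.* (a) Inequality (9) does not use regularity, and $0\le A\le\Omega$. Apply it with $I=N+S_m$ and $W=T-2N\ge(1-\eta)T$. For $T<2/\eta$, apply it with $I=0$ and $W=T$.

(b) For $0\le j\le m$, define
$$e_j=\sup_{s\ge N}|z[s+S_j]-z^\infty|,$$
where $s$ ranges over integers. Lemma 3 with $I=N+S_m$ and $J=U$ gives
$$G(\bar z^T)\le C(e_m+V_N)/T.\tag{11}$$
Now $e_m\le\sqrt{V_N/\gamma}$ and $N>\eta T/4$. So Lemma 2 proves (b), and also the case $p=1$ of (c).

(c) Let $p>1$ and $\alpha=1/(p-1)$. Fix $j<m$ and $s\ge N$, and apply Lemma 3 with $I=s+S_j$ and $J=U_j$. Both $z[I]$ and $z[I+2^j]$ lie within $e_j$ of $z^\infty$. Hence $z[s+S_{j+1}]$ has a certificate with
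$$\varepsilon=2^{-j}V_N,\qquad|v|\le C2^{-j}(e_j+V_N).\tag{12}$$
Its SPR is therefore at most $C2^{-j}(e_j+V_N)$. By (2) and Lemma 4,
$$e_{j+1}\le C\big(2^{-j}(e_j+V_N)\big)^{1/p}+CV_N.\tag{13}$$
Lemma 2 gives $V_N\le CN^{-\alpha}\le C2^{-j\alpha}$. Put $b_j=2^{j\alpha}e_j$. Because $(1+\alpha)/p=\alpha$, inequality (13) becomes
$$b_{j+1}\le C(1+b_j)^{1/p},\qquad b_0\le D.$$
Since $p>1$, there is $B\ge D$, independent of $T$, with $C(1+B)^{1/p}\le B$. By induction, $b_j\le B$ for all $j\le m$. Thus $e_m\le BN^{-\alpha}$, and (11) gives $G(\bar z^T)\le CT^{-1-\alpha}$. ∎

**Corollary 1.** *In a regular setup with semialgebraic $f,g,h^*$, we have $G(\bar z^T)=O(T^{-1-\delta})$ for some $\delta>0$. For matrix and extensive-form games in a regular setup, the convergence is linear.*

*Proof.* Assume $Z\ne Z^*$. For small $r>0$, the function $r\mapsto\min\{G(z):z\in Z,\ \operatorname{dist}(z,Z^*)\ge r\}$ is positive, nondecreasing and semialgebraic. It is therefore bounded below by a multiple of a power of $r$ [8]. As $Z$ is bounded, (2) follows. For games on polytopes, (2) holds with $p=1$ [11]. ∎

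The weights in (7) are the coefficients of $X^NB_{T-2N}(X)\prod_{j<m}B_{2^j}(X)$, where $B_n(X)=(X+\dots+X^n)/n$. They can be tabulated once for all instances, after which the average needs one running vector. If the horizon is unknown, one can maintain the averages for all horizons $T=2^i$ and report the latest completed one. At most $1+\log_2(4/\eta)$ of them are active at a time, and all rates are preserved up to constants.

## 3 Extensions and lower bounds

**Unique saddle points.** When $Z^*$ is a single point, (2) implies a stronger error bound. Used directly, it gives distance $O((\varepsilon+|v|)^{1/p})$ for a point with certificate $(\varepsilon,v)$. The antisymmetry of $\Delta$ improves the exponent on $|v|$.

**Lemma 5.** *Let $Z$ be compact, let $Z^*=\{z^\infty\}$, and let (2) hold with $p>2$. If $z$ has certificate $(\varepsilon,v)$, then*
$$|z-z^\infty|\le\tfrac32(\varepsilon/\mu)^{1/p}+C_p(|v|/\mu)^{1/(p-1)},$$
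*where $C_p$ depends only on $p$.*

**Theorem 2.** *Suppose that the setup is regular, the saddle point is unique, and (2) holds with $p>2$. Put $\theta=\frac1{2p}+\frac1{2(p-2)}$.*

*(a) The tapered averages satisfy $G(\bar z^T)\le CT^{-1-\theta}$.*

*(b) Run PDA in epochs of lengths $1,2,4,\dots$, starting each epoch from the uniform average of the previous one. At the end of an epoch, after $T$ iterations in total, its average has SPR at most $CT^{-1-1/(p-2)}$.*

*The constants depend only on $p,\mu,\gamma,\Lambda,D,\eta$.*

Both results are proved in Appendix A.1. By strict convexity of $1/x$, we have $\theta>1/(p-1)$. On a bounded domain, growth of one order implies growth of every larger order. So if the saddle point is unique and $p\le2$, part (a) gives convergence faster than every power of $T$.

**Increasing weights.** Lemma 2 also yields a speedup for the weights of [10]. Write $\hat z_q^T=\sum_{t=1}^Tt^qz^t/\sum_{t=1}^Tt^q$.

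**Proposition 1.** *In a regular setup, $G(\hat z_q^T)=o(1/T)$ for every $q>0$. Under (2) with $p=1$, it is $O(T^{-1-q})$. Under (2) with $p>1$, it is $O(T^{-1-\kappa})$ for $q>\kappa$, where $\kappa=\frac1{2(p-1)}$. In the setting of Theorem 2, one may take $\kappa=\frac1{2(p-2)}$.*

The proof is in Appendix A.2. For example, quadratic averaging converges at rate $O(1/T^3)$ on matrix and extensive-form games.

**Lower bounds.** All instances below have $f=0$, Euclidean DGFs, $\tau=\sigma=1$ and $\|K\|\le1/\sqrt2$. They are regular with $\gamma=1/8$, $\Lambda=2$ and $D=6$.

**Theorem 3.** *(a) For every $p>1$, there are an instance on $\mathbb R^2\times\mathbb R^2$ with growth of order $p$ and a starting point such that, for all $T\ge1$,*
$$G(z)\ge cT^{-p/(p-1)}\qquad\text{for all }z\in\operatorname{conv}\{z^0,\dots,z^T\}.$$

*(b) For every $p>2$, there is $\mu>0$ with the following property. For each large $T$, some instance satisfying (2) has a unique saddle point and a starting point for which*
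$$G(z)\ge\tfrac1{32}T^{-1-\theta}\qquad\text{for all }z\in\operatorname{conv}\{z^0,\dots,z^T\}.$$

*(c) Fix also $q>0$. For each large $T$, the class in (b) contains an instance with a starting point for which*
$$G(\hat z_q^T)\ge\tfrac14T^{-1-\frac1{2(p-2)}},\qquad G(z^T)\ge\tfrac12T^{-\frac12-\frac1{2(p-2)}}.$$

The proof is in Appendix A.3. Part (a) uses a single instance for all $T$, so it matches Theorem 1(c). The instances in (b) and (c) vary with $T$, but the constant of Theorem 2 is uniform over them. On this class, tapering is optimal among averages and strictly faster than both polynomial weights and the last iterate. By Theorem 2(b), restarting is strictly faster still.

## 4 Mirror-type algorithms

Now let $Z$ be a product of two compact convex sets. Let $\mathcal L$ be any differentiable convex-concave function on $Z$ whose field $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ is $L_F$-Lipschitz. Let $\psi$ be $1$-strongly convex in the same norm and $C^3$ near $Z$. Put $\Phi=\psi/\tau$, with Bregman divergence $A$ and $\Omega=\sup_{Z\times Z}A$. Mirror Prox [16] computes
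$$\tilde z^{t+1}=\arg\min_{z\in Z}\ \langle F(z^t),z\rangle+A(z,z^t),\qquad z^{t+1}=\arg\min_{z\in Z}\ \langle F(\tilde z^{t+1}),z\rangle+A(z,z^t).$$

**Theorem 4.** *If $\tau L_F<1$, the tapered averages of the points $\tilde z^t$ satisfy Theorem 1(a) and (b). They satisfy Theorem 1(c) for $p=1$ and for $p\ge2$. For a unique saddle point and $p>2$, they attain the rate of Theorem 2(a).*

The proof is in Appendix A.4.

## 5 Conclusion

Changing only the averaging weights takes PDA from the $O(1/T)$ guarantee of [10] to the best exponent that any average of its iterates can have under (2). The results have three limitations. The constant in Theorem 1(c) depends on the instance and the starting point. For $p=1$, we do not claim the favorable dependence on the condition number that restarts have [2]. Finally, we have not evaluated the weights numerically.

## Appendix A: Proofs

### A.1 Proofs of Lemma 5 and Theorem 2

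Translate so that $z^\infty=0$.

*Proof of Lemma 5.* Put $(z_0,\varepsilon_0,v_0)=(z,\varepsilon,v)$. For $j\ge1$, put $v_j=(-2)^jv$ and $\varepsilon_j=\mu(|v_j|/\mu)^{p/(p-1)}$. Sion's minimax theorem, antisymmetry and (2) give
$$\min_{z''\in Z}\sup_{z'\in Z}\big[\Delta(z'',z')-\langle v_j,z'\rangle\big]=\sup_{z'\in Z}\big[-G(z')-\langle v_j,z'\rangle\big]\le\sup_{r\ge0}\big(|v_j|r-\mu r^p\big)\le\varepsilon_j.$$
So some $z_j\in Z$ has certificate $(\varepsilon_j,v_j)$.

Since $2v_j+v_{j+1}=0$, convexity gives $G\big((2z_j+z_{j+1})/3\big)\le\max(\varepsilon_j,\varepsilon_{j+1})$ for all $j\ge0$. With $\rho_j=(\varepsilon_j/\mu)^{1/p}$, condition (2) then yields
$$|z_j|\le\tfrac12|z_{j+1}|+\tfrac32(\rho_j+\rho_{j+1}).$$
The points $z_j$ are bounded, so iterating gives
$$|z|\le\tfrac32\rho_0+\tfrac92\sum_{j\ge1}2^{-j}\big(2^j|v|/\mu\big)^{1/(p-1)}.$$
The series converges because $p>2$. ∎

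*Proof of Theorem 2.* (a) Let $a=V_t-V_{t+1}$, so that $\gamma|z^{t+1}-z^t|^2\le a\le\Lambda D^2$. By (4) and (6), $z^{t+1}$ has a certificate with $\varepsilon=a$ and $|v|\le\Lambda\sqrt{a/\gamma}$. Lemma 5 gives
$$|z^{t+1}|\le C\big(a^{1/p}+a^{1/(2p-2)}\big)\le Ca^{1/(2p-2)}.$$
Thus $V_t-V_{t+1}\ge cV_{t+1}^{p-1}$, and (8) yields
$$V_t\le Ct^{-1/(p-2)}.\tag{14}$$

Applying Lemma 5 to the certificate (12) gives
$$e_{j+1}\le C(2^{-j}V_N)^{1/p}+C\big(2^{-j}(e_j+V_N)\big)^{1/(p-1)}.\tag{15}$$
The exponent $\theta$ satisfies
$$\theta=\frac1p\Big(1+\frac1{p-2}\Big),\qquad\theta\le\frac1{p-2},\qquad\theta\le\frac{1+\theta}{p-1}.$$
By (14), (15) and $2^j\le N$, the numbers $b_j=2^{j\theta}e_j$ therefore obey $b_{j+1}\le C(1+b_j)^{1/(p-1)}$. They are bounded, since $p-1>1$ and $b_0\le D$. Now (11) gives the claim. Lemma 4 was not used, so the constants depend only on the listed parameters.

(b) Let $d_j$ be the norm of the starting point of epoch $j$, which has length $2^j$. Apply Lemma 3 to this epoch with $I=N=0$. Here $V_0\le\Lambda d_j^2$, and all iterates of the epoch have norm at most $Cd_j$. So its average has a certificate with $\varepsilon\le C2^{-j}d_j^2$ and $|v|\le C2^{-j}d_j$.

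By Lemma 5, the numbers $b_j=2^{j/(p-2)}d_j$ satisfy $b_{j+1}\le C(b_j^{2/p}+b_j^{1/(p-1)})$. Both exponents are below $1$, so $b_j$ is bounded. The SPR of the average is at most $C2^{-j}d_j\le C2^{-j(1+1/(p-2))}$, and $T<2^{j+1}$. ∎

### A.2 Proof of Proposition 1

Let $\delta_t=t^q-(t-1)^q\le Ct^{q-1}$. Summing (4) by parts, and then using (5) and (6), gives
$$\sum_{t=1}^Tt^q\Delta(z^t,z)\le\sum_{t=1}^T\delta_t\big(A(z,z^{t-1})-A(z,z^T)\big)\le C\sum_{t=1}^Tt^{q-1}\sqrt{V_{t-1}}.$$
By convexity, $G(\hat z_q^T)\le CT^{-1-q}\sum_{t\le T}t^{q-1}\sqrt{V_{t-1}}$. The claims follow from Lemma 2 and (14). ∎

### A.3 Proof of Theorem 3

In this setting PDA reads
$$x^{t+1}=\operatorname{prox}_g(x^t-K^*y^t),\qquad y^{t+1}=\operatorname{prox}_{h^*}\big(y^t+K(2x^{t+1}-x^t)\big).$$

**Part (a).** Let $x=(s,a)$, $y=(u,\lambda)$ and $\langle Kx,y\rangle=(s\lambda-au)/2$. Define
$$Q=\{(s,a):|s|\le1,\ (s_+/4)^p\le a\le1\},\qquad\varphi(a)=\tfrac p{p+1}a^{1+1/p}.$$
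Let $g(s,a)=\varphi(a)$ on $Q$ and $+\infty$ elsewhere, and let $h^*=g$.

*Growth.* Testing against $x'=y'=(-1,0)$ gives
$$G(z)\ge(a+\lambda)/2.\tag{16}$$
If $a=\lambda=0$ and $s,u\le0$, then for all $z'\in Z$,
$$\Delta(z,z')=(s\lambda'+ua')/2-\varphi(\lambda')-\varphi(a')\le0.$$
Such points are therefore saddle points. Consequently, for every $z\in Z$,
$$\operatorname{dist}(z,Z^*)\le s_++a+u_++\lambda\le5a^{1/p}+5\lambda^{1/p}\le10\,(2G(z))^{1/p}.$$

*Trajectory.* Let $s_0=4^{-1/(p-1)}$ and $\lambda_0=s_0^p$. Define $s_{t+1}$ and $\lambda_{t+1}\ge0$ by
$$s_{t+1}=s_t-\lambda_t/2,\qquad\lambda_{t+1}+\lambda_{t+1}^{1/p}=(s_t+\lambda_t)/2.$$
We claim that $0<s_t\le s_0$ and $(s_t/4)^p\le\lambda_t\le s_t^p$. If this holds at $t$, then $\lambda_t\le s_t/4$, so $s_{t+1}\in[7s_t/8,s_t]$. The number $\ell=\lambda_{t+1}^{1/p}$ satisfies $\ell^p+\ell\in[s_t/2,5s_t/8]$. Hence $\ell\le1$ and $s_{t+1}/4\le s_t/4\le\ell\le5s_t/8\le s_{t+1}$. This proves the claim.

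Set $x^t=(s_t,\lambda_t)$ and $y^t=(s_t-\lambda_t,\lambda_t)$. Both lie in $Q$. The arguments of the two proximal maps are
$$\Big(s_{t+1},\frac{s_t+\lambda_t}2\Big)\qquad\text{and}\qquad\Big(s_{t+1}-\lambda_{t+1},\frac{s_t+\lambda_t}2\Big).$$
Since $\varphi'(a)=a^{1/p}$, the proximal minimizers over $\mathbb R\times\mathbb R_+$ are $x^{t+1}$ and $y^{t+1}$. These lie in $Q$, so they are the PDA iterates.

*Lower bound.* By the mean value theorem,
$$s_{t+1}^{1-p}-s_t^{1-p}\le(p-1)s_{t+1}^{-p}\lambda_t/2\le(p-1)(8/7)^p/2.$$
Hence $s_T\ge cT^{-1/(p-1)}$. Every convex combination of $z^0,\dots,z^T$ has $\lambda\ge(s_T/4)^p$, and (16) finishes the proof.

**Notation for parts (b) and (c).** Identify $\mathbb R^2$ with $\mathbb C$, with the real inner product. For $T\ge16$, put
$$\beta=1/T,\qquad\omega=\sqrt\beta,\qquad d=T^{-1/(2(p-2))},$$
so that $\omega=d^{p-2}$.

**Part (b).** Let $\delta=(\beta d^2)^{1/p}=T^{-\theta}$ and $\kappa=\delta/d=d^{1-2/p}\le1$. Take $T$ large enough that $\delta\le1/2$. Let $\zeta$ solve
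$$(\zeta-1)\big(1-(1+\beta)\zeta\big)=\beta(2\zeta-1),\tag{17}$$
that is, $(1+\beta)\zeta^2-(2-\beta)\zeta+1-\beta=0$. The discriminant $5\beta^2-4\beta$ is negative. So $r=|\zeta|$ satisfies
$$r^2=\frac{1-\beta}{1+\beta},\qquad\frac\beta2\le1-r\le\beta,\qquad|1-(1+\beta)\zeta|^2=\beta-\beta^2.$$
Define
$$\chi=\frac{2r-1}{2r-1+4(1-r)^2}\in[\tfrac12,1],\qquad k=\frac\beta{\kappa^2}+\frac{(1-r)(1+\chi)}r.$$
Then $\delta^{p-2}=\beta/\kappa^2\le k\le4\beta/\kappa^2$.

Let $x=(u,s,s')\in\mathbb C\times\mathbb R^2$ and $y=(\xi,\lambda)\in\mathbb C\times\mathbb R$, with
$$\langle Kx,y\rangle=\omega\langle u,\xi\rangle+\lambda(s'-s)/2.$$
Let $g=ks^2/2$ on $\{\kappa|u|\le s\le\delta,\ |s'|\le1\}$ and $+\infty$ elsewhere. Let $h^*$ be the indicator of $\{|\xi|\le d,\ |\lambda|\le1\}$.

*Growth.* Maximize over the dual variable exactly, and use $(-\xi,\kappa|\xi|,-\operatorname{sign}\lambda)$ as the primal test point. Since $k\kappa^2\le4\beta\le\omega$ and $\delta\le1/2$, this gives
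$$G(z)\ge\tfrac12\delta^{p-2}s^2+d^{p-1}|u|+\tfrac12|s'-s|+\tfrac12d^{p-2}|\xi|^2+\tfrac14|\lambda|.\tag{18}$$
On $Z$ we have $0\le s\le\delta$, $|u|,|\xi|\le d$, $|s'-s|\le2$ and $|\lambda|\le1$. So (18) implies $G(z)\ge\mu|z|^p$, with $\mu$ depending only on $p$. Also $G(0)=0$, so $0$ is the unique saddle point.

*Trajectory.* We show that the following feasible points are the PDA iterates:
$$u_t=d\zeta^t,\quad s_t=\delta r^t,\quad s_t'=\chi s_t,\quad\xi_t=\frac{1-(1+\beta)\zeta}\omega u_t,\quad\lambda_t=2(1-r)\chi s_t.$$
For the primal step, the choice of $k$ gives
$$x^t-K^*y^t-x^{t+1}=(0,ks_{t+1},0)+\beta\,(u_{t+1},-s_{t+1}/\kappa^2,0).$$
The first term is the gradient of $ks^2/2$. The second is an outward normal to the cone $\kappa|u|\le s$ at $x^{t+1}$, where $\kappa|u_{t+1}|=s_{t+1}$. Their sum thus lies in $\partial g(x^{t+1})$, as required.

For the dual step, (17) and the choice of $\chi$ give
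$$\xi_{t+1}-\xi_t=\omega(2u_{t+1}-u_t),\qquad\lambda_{t+1}-\lambda_t=\tfrac12(2r-1)(s_t'-s_t).$$
This is the unconstrained update, and it is feasible.

*Lower bound.* Since $r^T\ge(1-1/T)^T\ge1/4$, we have $\lambda_t\ge\beta\delta/8$ for $t\le T$. By (18), every convex combination of $z^0,\dots,z^T$ has SPR at least $\beta\delta/32=T^{-1-\theta}/32$.

**Part (c).** Let $x=(u,u')$ and $y=(\xi,\xi')$ lie in $\mathbb C^2$, with $\langle Kx,y\rangle=\omega\langle u,\xi\rangle+\langle u',\xi'\rangle/2$. Let $g$ and $h^*$ be the indicators of
$$\{|u-u'|\le d,\ |u'|\le1\}\qquad\text{and}\qquad\{|\xi|\le d,\ |\xi'|\le1\}.$$

*Growth.* A direct computation gives
$$G(z)=d^{p-1}|u|+\tfrac12|u'|+d^{p-1}|\xi|+|\omega\xi+\xi'/2|.$$
On $Z$, either $|u|\le2d$ or $|u|\le2|u'|$. Also $|\xi|\le d$ and $|\xi'|\le2|\omega\xi+\xi'/2|+2|\xi|$. Hence $G(z)\ge\mu|z|^p$ with $\mu$ depending only on $p$, and $G(0)=0$. We take the smaller of the two values of $\mu$ from (b) and (c).

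*Trajectory.* Let $\zeta=1-\beta+i\omega\sqrt{1-\beta}$. Then $|\zeta|^2=1-\beta$, $|1-\zeta|=\omega$ and $-(\zeta-1)^2=\beta(2\zeta-1)$. The points
$$u_t=d\zeta^t,\qquad\xi_t=(1-\zeta)u_t/\omega,\qquad u_t'=\xi_t'=0$$
are feasible and satisfy the unconstrained updates, so they are the PDA iterates.

*Lower bound.* We have $|\zeta|^{T+1}\ge1/2$ for large $T$. Thus $G(z^T)\ge\omega|\xi_T|\ge\omega d/2$. With $\delta_t=t^q-(t-1)^q$,
$$G(\hat z_q^T)\ge\frac d{T^{q+1}}\Big|(1-\zeta)\sum_{t=1}^Tt^q\zeta^t\Big|=\frac d{T^{q+1}}\Big|T^q\zeta^{T+1}-\sum_{t=1}^T\delta_t\zeta^t\Big|.$$
In the last sum, the terms with $t\le T^{3/4}$ contribute at most $T^{3q/4}$. The sequence $\delta_t$ is monotone, and sums of consecutive powers of $\zeta$ are bounded by $2\sqrt T$. By Abel summation, the remaining terms contribute $O(T^{3q/4-1/4}+T^{q-1/2})$. The sum is therefore $o(T^q)$, and $G(\hat z_q^T)\ge d/(4T)$ for large $T$. ∎

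### A.4 Proof of Theorem 4

Write $\tilde z=\tilde z^{t+1}$. The optimality conditions of the two steps give, as in [16],
$$\langle F(\tilde z),\tilde z-z\rangle\le A(z,z^t)-A(z,z^{t+1})+\langle F(\tilde z)-F(z^t),\tilde z-z^{t+1}\rangle-A(\tilde z,z^t)-A(z^{t+1},\tilde z).$$
The left side is at least $\Delta(\tilde z,z)$. The last three terms sum to at most
$$-\frac{1-\tau L_F}{2\tau}\big(\|\tilde z-z^t\|^2+\|z^{t+1}-\tilde z\|^2\big).$$
So there is $\gamma>0$ for which (5) holds and
$$\Delta(\tilde z^{t+1},z)\le A(z,z^t)-A(z,z^{t+1})-\gamma|z^{t+1}-z^t|^2-\gamma|z^{t+1}-\tilde z^{t+1}|^2.\tag{19}$$
We use (19) in place of (4). The earlier proofs need two changes.

First, the one-step SPR bound in Lemma 2 and the one-step certificate in Appendix A.1 now apply to $\tilde z^{t+1}$. Let $a$ denote $R_t-R_{t+1}$ or $V_t-V_{t+1}$, respectively. By (19), $|z^{t+1}-\tilde z^{t+1}|\le\sqrt{a/\gamma}$. So the two sequences have the same cluster points, and passing from $\tilde z^{t+1}$ to $z^{t+1}$ adds $C\sqrt a$ to the distance to $Z^*$. This is absorbed by the respective bounds $Ca^{1/(2p)}$ and $Ca^{1/(2p-2)}$. Thus Lemma 2, Lemma 4 and (14) remain valid for $z^t$.

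Second, (9) and the certificate of Lemma 3 now apply to $\tilde z[I+J]$, with their right sides unchanged. This gives Theorem 1(a) and (11), and hence Theorem 1(b) and the case $p=1$.

For the remaining cases, note that $I+J>N$ takes each value with probability at most $1/W$. Also, (19) gives $\sum_{t>N}|z^t-\tilde z^t|^2\le V_N/\gamma$. By Jensen's inequality,
$$|z[I+J]-\tilde z[I+J]|\le\big(V_N/(\gamma W)\big)^{1/2}.$$
So the recursions (13) and (15) gain a term $C(2^{-j}V_N)^{1/2}$. For $p\ge2$, this is at most $C(2^{-j}V_N)^{1/p}$, which their right sides already dominate. Both recursions therefore hold with larger constants, and the rates follow as before. ∎
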